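# Eradication by birth control in Lotka–McKendrick models with a juvenile period: no static shape turnpike, and a rotating one in the disc under fast diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear Lotka–McKendrick model with diffusion, with vital rates that depend only on age and a positive age of first reproduction. Births are reduced in a freely moving region of prescribed volume, and the total population at time $T$ is minimized. We first prove that this problem has no static turnpike, in any smooth bounded habitat and for any diffusion coefficient: every static control loses a factor exponential in $T$, and optimal controls keep moving. We then identify the turnpike when the habitat is a disc, diffusion is large, and fertility starts like a power of the time since maturity. Every optimal control is exponentially close, away from $t=0$ and $t=T$, to one shape rotating rigidly at constant speed, unique up to the isometries of the disc. In the fast diffusion limit, this shape makes half a turn during one juvenile period. Finally, when the population is maximized instead, we show that a static measure turnpike holds in every smooth bounded habitat.

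**Keywords:** shape turnpike; periodic turnpike; birth control; renewal equation; population dynamics.

## 1. Introduction

The Lotka–McKendrick equation follows a population through the ages of its members. It contains a delay, since a newborn contributes to later births only after it has matured. Several methods of pest control, such as sterilization and the treatment of breeding sites, act on births. When only part of the habitat can be treated at a time, one must decide where to treat and whether the treated region should stay in place.

The turnpike principle suggests an answer. If the data do not depend on time and the horizon is long, optimal controls are expected to stay near a solution of the associated static problem. Bargo and Simporé [2] studied this principle for a linear-quadratic problem in which births are controlled on a fixed region. In their last section, after discussing the suppression of disease vectors, they ask for a turnpike theorem for birth control in the setting of shape optimization. They do not specify a cost. We take the final size of the population, and we let the control remove a fraction of the births, so that the density stays nonnegative. The system is

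$$
\begin{cases}
\partial_t y+\partial_a y-d\Delta y+\mu(a)y=0 &\text{in }\Omega\times(0,A)\times(0,T),\\
\partial_n y=0 &\text{on }\partial\Omega\times(0,A)\times(0,T),\\
y(x,0,t)=\big(1-\kappa u(x,t)\big)\displaystyle\int_0^A\beta(a)y(x,a,t)\,da &\text{in }\Omega\times(0,T),\\
y(x,a,0)=y_0(x,a)&\text{in }\Omega\times(0,A).
\end{cases}\tag{1.1}
$$

Here:

- $\Omega\subset\mathbb R^N$ is a bounded connected open set with smooth boundary, $d>0$ is the diffusion coefficient, and $A<\infty$ is the maximal age.
- $y$ is the population density, $\mu$ the mortality and $\beta$ the fertility.
- $\kappa\in(0,1]$ is the efficacy of the treatment, and $\alpha\in(0,1)$ is the treated fraction of the habitat.
- The control $u$ is measurable, and $u(\cdot,t)$ belongs to $\mathcal U=\{u:0\le u\le1,\ \int_\Omega u=\alpha|\Omega|\}$. It is a *shape* if $u(\cdot,t)=\mathbf 1_{\omega(t)}$, and it is *static* if it does not depend on $t$.

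We assume throughout:

**(H1)** $\mu\ge0$ and $\mu\in L^1_{\rm loc}[0,A)$. The survival probability is $\varpi(a)=\exp(-\int_0^a\mu)$.

**(H2)** $\beta\in L^\infty(0,A)$ is nonnegative and nonzero, and $a_b:=\inf\operatorname{supp}\beta>0$.

**(H3)** $y_0\in L^2(\Omega\times(0,A))$ is nonnegative, and is nonzero on $\Omega\times(0,\sup\operatorname{supp}\beta)$.

The condition $a_b>0$ is the juvenile period, also assumed in [2]. Condition (H3) says that some initial individuals will reproduce. The *eradication problem* is

$$
\min_u P_u(T),\qquad P_u(t)=\int_0^A\!\!\int_\Omega y(x,a,t)\,dx\,da.\tag{1.2}
$$

We show that the juvenile period always prevents (1.2) from having a static turnpike. Our main result determines what replaces it in a disc, under fast diffusion and a power-law onset of fertility. Although all coefficients are invariant under rotations and time translations, the optimal region settles into a uniform rotation.

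## 2. Well-posedness and the renewal equation

**Notation.** We write $\langle\varphi\rangle$ for the mean of $\varphi$ over $\Omega$, $\langle\varphi,\psi\rangle=\langle\varphi\psi\rangle$, and $\|\cdot\|_p$ for the corresponding $L^p$ norms. The Neumann heat semigroup is $S_a=e^{ad\Delta}$. The distinct eigenvalues of $-\Delta$ are $0<\lambda_1<\lambda_2<\cdots$, and $\Pi_0,\Pi_1$ are the spectral projections for $0$ and $\lambda_1$. Positive constants $c,C$ never depend on the control or on time, and $X\asymp Y$ means $cY\le X\le CY$.

Let $r$ be the real number for which

$$
f(a)=(1-\kappa\alpha)\beta(a)\varpi(a)e^{-ra}
$$

has integral $1$, and let $\bar a=\int af(a)\,da$. The function $f$, extended by zero, is bounded and supported in $[a_b,A]$. Neither $r$ nor $f$ depends on $d$. We replace $u$ by

$$
\sigma=\frac{\kappa(\alpha-u)}{1-\kappa\alpha},\qquad g=1+\sigma\ge0,\qquad\langle g\rangle=1.
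$$

Let $\Sigma$ be the image of $\mathcal U$ under this change of variable. A *strategy* is a measurable map $\mathbb R\to\Sigma$. A control given on $[0,T]$ is extended by $\sigma=0$ unless we say otherwise.

Solutions of (1.1) are understood along characteristics. With $w(t)=(1-\kappa\alpha)e^{-rt}\int_0^A\beta y\,da$, this means

$$
y(a,t)=\begin{cases}e^{r(t-a)}\varpi(a)S_a(gw)(t-a),&a<t,\\[2pt] \frac{\varpi(a)}{\varpi(a-t)}S_ty_0(a-t),&a>t.\end{cases}\tag{2.1}
$$

Hence (1.1) is equivalent to

$$
w(t)=\int_0^tf(a)S_a(gw)(t-a)\,da+w^0(t),\tag{2.2}
$$

where $w^0(t)=(1-\kappa\alpha)e^{-rt}S_t\int_t^A\beta(a)\frac{\varpi(a)}{\varpi(a-t)}y_0(a-t)\,da$ for $t<A$, and $w^0=0$ afterwards. Solving in steps of length $a_b$ gives a unique solution in $L^\infty_{\rm loc}([0,\infty);L^2)$. It depends linearly and monotonically on $w^0$. For $T\ge A$,

$$
P_u(T)=|\Omega|e^{rT}\int_0^Aq^0(a)\langle gw\rangle(T-a)\,da,\qquad q^0(a)=\varpi(a)e^{-ra}\mathbf 1_{a<A}.\tag{2.3}
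$$

For $t\ge A$ the equation is homogeneous:

$$
w=K*(gw),\qquad K(a)=f(a)S_a.\tag{2.4}
$$

A solution of (2.4) on $[t_0,\infty)$ is determined by its values on $Q_{t_0}$, where $Q_t=\Omega\times[t-A,t]$. The *comparison principle* holds: an inequality between two solutions on $Q_t$ persists afterwards.

**Lemma 2.1.** *There are $T_1\ge A$ and $\gamma_0>0$ with the following properties. Let $w,\tilde w$ be nonnegative solutions of (2.4) on $[t_0,\infty)$ for the same strategy, and let $t\ge t_0+T_1$.*

1. *We have $\sup_{Q_t}w\le C\inf_{Q_t}w$.*
2. *If $w$ and $\tilde w$ are positive on $Q_t$, the oscillation of $\log(w/\tilde w)$ on $Q_t$ is at most $Ce^{-\gamma_0(t-t_0)}$.*

*Proof.* For $a\in[a_b,A]$, the kernel of $S_a$ lies between two positive constants. With $n=\langle gw\rangle$, we obtain on $[t_0,\infty)$

$$
w\asymp f*n,\qquad n\asymp f*n.\tag{2.5}
$$

The continuous function $f*f$ is positive on an interval. Therefore some convolution power $f^{*j}$ has a positive lower bound on an interval $[b,b+2A]$. Put $T_1=jA$ and $t_1=t-b-A\ge t_0$. Iterating (2.5) gives $w\ge c\int_{t_1-A}^{t_1}n$ on $Q_t$. Gronwall's lemma gives $w\le C\int_{t_1-A}^{t_1}n$ there. This proves 1.

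Let $m(t)$ and $M(t)$ be the infimum and supremum of $w/\tilde w$ on $Q_t$. By comparison, $m$ is nondecreasing and $M$ is nonincreasing. By 1, $M\le C^2m$. Applying 1 to $w-m(t)\tilde w$ and to $\tilde w$ gives

$$
M(t+T_1)-m(t)\le C^2\big(m(t+T_1)-m(t)\big).
$$

Thus $M-m$ contracts by the factor $1-C^{-2}$ in time $T_1$, which proves 2. ∎

Set $T_0=A+T_1$. The *reference solution* is the solution of (2.2) with source $\int_t^\infty f$; it corresponds to $g=w=1$ for $t<0$. Let $m_\sigma(t)$ be its mean.

**Lemma 2.2.** *If $w$ solves (2.4) on $[t,\infty)$ and $w\asymp1$ on $Q_t$, then $w(x,t+t')\asymp m_{\sigma(t+\cdot)}(t')$ for $t'\ge0$. Moreover, for $t,t'\ge0$ and $T\ge T_0$,*

$$
m_\sigma(t+t')\asymp m_\sigma(t)\,m_{\sigma(t+\cdot)}(t'),\qquad P_u(T)\asymp e^{rT}m_\sigma(T).\tag{2.6}
$$

*Proof.* By the kernel bounds, the contribution of $Q_t$ to the right side of (2.4) at time $t+t'$ is comparable to $\int_{t'}^\infty f$. Monotonicity in the source and (2.5) give the first claim.

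The reference solution is comparable to $m_\sigma(t)$ on $Q_t$. This follows from Lemma 2.1 if $t\ge T_1$, and from (2.5) in finitely many steps otherwise. The first part of (2.6) follows.

For the second part, it suffices by (2.3) to show that the solution issued from $y_0$ satisfies $w\asymp1$ on $Q_{T_0}$. Gronwall's lemma gives the upper bound. By (H3), $n_0(t)=\inf_xw^0(x,t)$ is positive on a set of positive measure. Also $w\ge c^jf^{*j}*n_0$ for every $j\ge1$. Choosing $ja_b\ge T_0$, we get a lower bound at one fixed time after $T_0$. Lemma 2.1 transfers it to $Q_{T_0}$. ∎

For $s\in\mathbb R$, the operator $K_s=\int f(a)e^{-sa}S_a\,da$ is compact, positive and injective on $L^2$. For $\sigma\in\Sigma$, put

$$
\rho_s(\sigma)=\|K_s^{1/2}gK_s^{1/2}\|=\|g^{1/2}K_sg^{1/2}\|.
$$

This number is weakly continuous in $\sigma$, and $e^{-\delta A}\rho_s\le\rho_{s+\delta}\le e^{-\delta a_b}\rho_s$ for $\delta>0$. So $\rho_s(\sigma)=1$ has a unique root $s(\sigma)$, which is weakly continuous in $\sigma$.

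**Lemma 2.3.** *For static $\sigma\in\Sigma$ we have $m_\sigma(t)\asymp e^{s(\sigma)t}$. Moreover $s(\sigma)\ge0$, with equality only for $\sigma=0$.*

*Proof.* Take $s=s(\sigma)$. The operator $g^{1/2}K_sg^{1/2}$ has a nonnegative kernel, hence a nonnegative top eigenfunction $\psi$. Then $\varphi=K_s(g^{1/2}\psi)$ is positive and satisfies $\varphi=K_s(g\varphi)$. Thus $e^{st}\varphi$ solves (2.4), and Lemmas 2.1 and 2.2 give the first claim. Testing with $g^{1/2}$ gives $\rho_0(\sigma)\ge1+\langle\sigma,K_0\sigma\rangle$, and $\rho_0(0)=1$. ∎

The best static growth rate is therefore $r$. It is attained only by $u\equiv\alpha$, which is not a shape.

Define the adjoint state by

$$
q(t)=\int_0^{T-t}f(a)S_a(gq)(t+a)\,da+q^0(T-t).\tag{2.7}
$$

**Lemma 2.4.** *For $T\ge A$, the minimum and the maximum of $P_u(T)$ are attained by shapes. For every minimizer and almost every $t$, $\sigma(t)$ minimizes $\langle w(t)q(t),\cdot\rangle$ over $\Sigma$.*

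*Proof.* The integral operator in (2.2) has a bounded kernel, so it is compact on $L^2(\Omega\times(0,T))$. Hence $P_u(T)$ is weak-$*$ continuous in $u$, and its extrema are attained. For two controls, (2.2), (2.3) and (2.7) give

$$
P_{\tilde u}(T)-P_u(T)=|\Omega|e^{rT}\int_0^T\langle\tilde wq,\tilde\sigma-\sigma\rangle\,dt.
$$

If the controls differ only on an interval of length $a_b$, then $\tilde w=w$ on that interval. This yields the pointwise condition. On such an interval we may replace a minimizer, without changing the cost, by the indicator of a superlevel set of $wq$, with ties broken by the first coordinate. Doing this on successive intervals produces an optimal shape. Maximizers are treated in the same way. ∎

## 3. Main results

Our first result holds for all values of the parameters.

**Theorem 3.1 (No static turnpike).** *Assume (H1)–(H3). There is a real number $\Lambda<r$, independent of $y_0$, with the following properties.*

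1. *For $T\ge T_0$ we have $\min_uP_u(T)\asymp e^{\Lambda T}$, whereas every static control satisfies $P_u(T)\ge ce^{rT}$.*
2. *There are $\tau,\delta>0$ such that, for all $T\ge T_0$, every minimizer $u_T$ and every $[t,t+\tau]\subset[0,T]$,*
$$
\inf_{\bar u\in\mathcal U}\int_t^{t+\tau}\|u_T(t')-\bar u\|_1\,dt'\ge\delta.
$$
3. *If $\kappa=1$, then $\Lambda\to-\infty$ as $d\to0$.*

**Remark 3.2.** Assertion 2 rules out the exponential, integral and measure turnpike properties toward any static control.

Let $\mathcal R=\int\beta\varpi$ be the reproduction number. By Lemma 2.3, some static control drives the population to zero if and only if $\kappa\alpha>1-1/\mathcal R$. By assertion 3, a fully effective treatment on a moving region of any prescribed volume does so when diffusion is slow enough.

Without age structure, motion brings no such gain. A positive solution of $\partial_ty=d\Delta y+(\beta(1-\kappa u)-\mu)y$, with constant $\beta$ and $\mu$, satisfies $\frac d{dt}\langle\log y\rangle\ge\beta(1-\kappa\alpha)-\mu$. So no control improves the growth rate of $u\equiv\alpha$; compare [9].

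Now let $\Omega$ be the unit disc of $\mathbb R^2=\mathbb C$. An isometry $I\in O(2)$ acts on functions by $(I\varphi)(x)=\varphi(I^{-1}x)$, and $R_\theta$ is the rotation by the angle $\theta$. The eigenspace of $\lambda_1$ has the orthonormal basis

$$
\phi_1=\phi(|x|)\cos\vartheta,\qquad\phi_2=\phi(|x|)\sin\vartheta,
$$

where the Bessel profile $\phi$ satisfies $\phi(0)=0$ and $\phi'>0$ on $[0,1)$. We add one hypothesis.

**(H4)** $\beta(a)\sim\beta_0(a-a_b)^m$ as $a\downarrow a_b$, for some $\beta_0>0$ and $m\ge0$.

**Theorem 3.3 (Exponential turnpike to a rotating shape).** *Let $\Omega$ be the unit disc and assume (H1)–(H4). There is $d_0$ such that, for every $d\ge d_0$, there exist a speed $\xi>0$, a set $\omega_*$ of area $\alpha|\Omega|$ and a probability density $Y_*$ on $\Omega\times(0,A)$ with the following properties. None of $d_0,\xi,\omega_*,Y_*$ depends on $y_0$.*

1. *There are $C,\nu>0$ such that, for every $T\ge T_0$ and every minimizer $u_T$ of (1.2), with state $y_T$, some $I\in O(2)$ satisfies*
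$$
\big\|u_T(t)-IR_{\xi t}\mathbf 1_{\omega_*}\big\|_1+\Big\|\frac{y_T(t)}{P_{u_T}(t)}-IR_{\xi t}Y_*\Big\|_{L^1(\Omega\times(0,A))}\le C\big(e^{-\nu t}+e^{-\nu(T-t)}\big)\tag{3.1}
$$
*for almost every $t\in(0,T)$.*
2. *The controls $t\mapsto IR_{\xi t}\mathbf 1_{\omega_*}$ have the optimal growth rate $\Lambda$. They are the only periodic controls, of any period, that do.*
3. *The set $\omega_*$ is a sublevel set of a function $\Phi\in C^2(\overline\Omega)$. As $d\to\infty$, we have $\|\Phi-\phi_1\|_{C^2}=O(e^{-cd})$ and $\xi\to\pi/a_b$.*

**Remark 3.4.** The statement is global: it needs no smallness or symmetry of $y_0$, and no regularity of the competing controls. The single isometry $I$ fixes the phase and the direction of rotation over the whole horizon. The limiting speed has a simple meaning. A cohort born on the untreated side is still slightly concentrated there when it matures, and the treatment arrives at that moment.

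For the opposite objective, the usual picture is restored. Let $\mathcal U_+\subset\mathcal U$ be the set of static controls that maximize $s(\sigma)$, and let $s_+$ be the maximum.

**Theorem 3.5 (Static measure turnpike).** *Assume (H1)–(H3), with $\Omega$ and $d$ arbitrary. Every element of $\mathcal U_+$ is a shape, and $\max_uP_u(T)\asymp e^{(r+s_+)T}$ for $T\ge T_0$. For every $\delta>0$ there is $C_\delta$, independent of $T$, such that every maximizer $u_T$ satisfies*

$$
\big|\{t\in(0,T):\operatorname{dist}_{L^1}(u_T(t),\mathcal U_+)>\delta\}\big|\le C_\delta.
$$

We now place these results in the literature.

In population dynamics, birth control on a fixed region was studied by Kavian and Traoré [10] and in [2]. No controllability result is used below. Moving treatment regions appear in the rolling carpet strategy [1] and in the control of moving sets [5], for models without a maturation delay. Clairambault, Gaubert and Lepoutre [7] showed that periodic coefficients can raise or lower the growth rate of an age-structured population. Space-time periodic parabolic eigenvalues are optimized, for a prescribed period, in [4].

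In turnpike theory, Lance, Trélat and Zuazua [11] introduced shape turnpikes for parabolic equations in which the shape is a source term. The closest problem to ours is that of Mazari and Ruiz-Balet [13]. They maximize the final mass in a bilinear heat equation and prove an integral turnpike toward static shapes, under regularity and nondegeneracy assumptions. Theorem 3.5 is an age-structured counterpart, in the weaker measure form. The periodic turnpikes of [14, 15] inherit their period from the data. Autonomous examples with a periodic optimal regime are known in finite dimension; see [6] and [16, §3.4.2]. To our knowledge, no nonstationary turnpike had been identified for an autonomous shape problem governed by a partial differential equation.

The contributions of this paper are the following.

- We show that a juvenile period always destroys the static turnpike for (1.2). The perturbation we use is in the spirit of the frequency test of periodic control [3].
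- In the setting of Theorem 3.3, we prove that a uniformly rotating shape is exactly optimal in the long run. The leading term is minimized by the Fourier argument used for helical spin ground states [12]. The main work is to control the nonlinear remainder over arbitrarily long times, although phase drifts and reversals of direction cost little.
- We deduce a pointwise exponential estimate with a single phase. This step combines comparison on subintervals, as in [8], with a quantitative bathtub principle, as in [13].

The remaining sections are as follows.

- **Section 4** proves Theorem 3.1.
- **Section 5** proves Theorem 3.3, using a reduction established in **Appendix A**.
- **Section 6** proves Theorem 3.5.
- **Section 7** lists open problems.

## 4. Proof of the absence of a static turnpike

*Proof of Theorem 3.1.*

**Step 1: the optimal rate.** Let $\underline m(t)=\inf_\sigma m_\sigma(t)$. Strategies can be concatenated, so (2.6) gives $\underline m(t+t')\asymp\underline m(t)\underline m(t')$. Also $\underline m\asymp1$ on bounded intervals. Fekete's lemma, applied in both directions, gives a real $\Lambda$ with $\underline m(t)\asymp e^{(\Lambda-r)t}$. Assertion 1 follows from (2.6) and Lemma 2.3.

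**Step 2: $\Lambda<r$.** Let $F(k)=\int f(a)e^{-(d\lambda_1+ik)a}da$. The Fourier transform of the nonnegative function $(1-\cos a_bk)/k^2$ is supported in $[-a_b,a_b]$. Hence

$$
\int_{\mathbb R}\operatorname{Re}F(k)\,\frac{1-\cos a_bk}{k^2}\,dk=0.
$$

Since $F(0)>0$, there is $k\ne0$ with $\operatorname{Re}F(k)<0$.

Let $\varphi$ be a real normalized eigenfunction for $\lambda_1$, and let $B(t)=\operatorname{Re}(F(k)e^{ikt})$. The function $B^2-B\cos kt$ is the sum of the constant

$$
c_0=\tfrac12\big(|F(k)|^2-\operatorname{Re}F(k)\big)>0
$$

and a harmonic of frequency $2k$. Because $|\int fe^{-2ika}da|<1$, there is a real harmonic $B_2(t)$ of frequency $2k$ such that

$$
B_2-f*B_2+B^2-B\cos kt=c_0.
$$

For small $\delta>0$, put $b=1+\delta\varphi\cos kt+\delta^2B_2$. Then $K*b=1+\delta\varphi B+\delta^2f*B_2$. Uniformly in $t$,

$$
\big\langle b/(K*b)\big\rangle=1+c_0\delta^2+O(\delta^3).
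$$

Define $g$ as $b/(K*b)$ divided by its mean. Then $\langle g\rangle=1$ and $g=1+O(\delta)$, so $\sigma=g-1$ is a strategy. It satisfies $g\,(K*b)\le b/(1+c_0\delta^2/2)$.

Choose $\delta'>0$ with $e^{\delta'A}\le1+c_0\delta^2/2$. Then $\bar b=e^{-\delta't}b$ satisfies $g\,(K*\bar b)\le\bar b$. Comparison in steps of length $a_b$ shows that the reference solution obeys $gw\le C\bar b$. Hence $m_\sigma(t)\le Ce^{-\delta't}$, and $\Lambda\le r-\delta'$.

**Step 3: assertion 2.** A minimizer satisfies $m_\sigma(T)\le C\underline m(T)$. Applying (2.6) at $t$ and at $t+\tau$ gives

$$
m_{\sigma(t+\cdot)}(\tau)\le Ce^{-(r-\Lambda)\tau}.
$$

Every static $\bar\sigma$ has $m_{\bar\sigma}(\tau)\ge c$. Fix $\tau$ so that the displayed bound is at most $c/2$. Gronwall's lemma in (2.2) then gives

$$
c/2\le m_{\bar\sigma}(\tau)-m_{\sigma(t+\cdot)}(\tau)\le C_\tau\int_t^{t+\tau}\|\sigma(t')-\bar\sigma\|_1\,dt'.
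$$

**Step 4: assertion 3.** In this step, constants are independent of $d$. Take a smooth partition of unity $\chi_1,\dots,\chi_j$ on $\overline\Omega$ such that each $\chi_i$ vanishes in $\Omega$ outside a set $\omega_i$ of volume $\alpha|\Omega|$. Treat $\omega_i$ during $[(i-1)A,iA)$, and repeat with period $jA$.

For $\varphi,\psi\in L^2$, integration by parts gives

$$
\partial_s\langle\chi_iS_s\varphi,S_{a-s}\psi\rangle=d\,\big\langle\nabla\chi_i\cdot(S_s\varphi\,\nabla S_{a-s}\psi-S_{a-s}\psi\,\nabla S_s\varphi)\big\rangle.
$$

Since $\|\nabla S_s\|_{L^2\to L^2}\le(sd)^{-1/2}$, the commutator $[\chi_i,S_a]$ has norm at most $C\sqrt d$ for $a\le A$.

Suppose that $b=gw$ satisfies $\|b\|_2\le1$ on $[-A,0]$. Then $\|b\|_2\le C$ on $[0,jA]$, and there

$$
\chi_ib=g\,K*(\chi_ib)+O(\sqrt d)\quad\text{in }L^2.
$$

Since $\kappa=1$, we have $\chi_ib=0$ on $[(i-1)A,iA)$. Hence $\|\chi_ib\|_2\le C\sqrt d$ from then until time $jA$. Summing over $i$ gives $\|b\|_2\le C\sqrt d$ on $[(j-1)A,jA)$. Iterating, we find $\Lambda\le r+(jA)^{-1}\log(C\sqrt d)$. ∎

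## 5. Proof of the exponential turnpike to a rotating shape

In Sections 5.1–5.4, $d$ is large and constants are independent of $d$.

### 5.1. Reduction to a cost with memory

Let $E=H^l(\Omega)$, with an integer $l>2+N/2$ and a norm invariant under isometries. It is an algebra and embeds in $C^2(\overline\Omega)$. The pairing with its dual $E'$ extends $\langle\cdot,\cdot\rangle$, and $\|\sigma\|_{E'}\le C\|\sigma\|_1$.

Let $\mathcal B$ be an open ball centred at $0$ in the space of complex $\sigma\in L^\infty(\mathbb R;E')$ with $\langle\sigma,1\rangle=0$. We take its radius so large that all strategies lie at distance at least $1$ from its boundary. Put

$$
\varepsilon=\int fe^{-d\lambda_1a}da,\qquad p(a)=\frac{f(a)e^{-d\lambda_1a}}{\varepsilon},\qquad\varepsilon_1=e^{-d\lambda_1a_b},\qquad\eta=\frac{\varepsilon_1^2+e^{-d\lambda_2a_b}}{\varepsilon}.
$$

For every $\delta>0$ we have $\varepsilon\ge c_\delta e^{-d\lambda_1(a_b+\delta)}$. Consequently $\eta\le Ce^{-cd}$, and the probability density $p$ concentrates at $a_b$. With $\gamma$ as in the next proposition, write

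$$
|v|_{j,t}=\Big(\int_0^\infty e^{-\gamma\tau}\|v(t-\tau)\|_{E'}^j\,d\tau\Big)^{1/j},\qquad j=1,2.
$$

**Proposition 5.1.** *Let $\Omega$ be any habitat as in Section 1. There is $\gamma>0$ such that, for large $d$, there are holomorphic maps $\zeta,G:\mathcal B\to C_b(\mathbb R;E)$ with the following properties. They vanish at $0$, are real on real arguments, and commute with time translations and with the isometries of $\Omega$. Moreover:*

*(i) $\zeta[\sigma]-\langle\zeta[\sigma]\rangle=\varepsilon\,(p*\Pi_1\sigma+G[\sigma])$.*

*(ii) For $\sigma,\sigma'\in\mathcal B$,*
$$
\|\zeta[\sigma](t)-\zeta[\sigma'](t)\|_E\le C\varepsilon_1|\sigma-\sigma'|_{1,t},\qquad\|G[\sigma](t)-G[\sigma'](t)\|_E\le C\eta|\sigma-\sigma'|_{1,t}.
$$

*(iii) For every strategy $\sigma$, $\|G''[\sigma](v_1,v_2)(t)\|_E\le C\eta|v_1|_{2,t}|v_2|_{2,t}$.*

*(iv) Let $\ell[\sigma]=\langle\sigma,\zeta[\sigma]\rangle/\bar a$. For every strategy $\sigma$, the function $w_\sigma(t)=(1+\zeta[\sigma](t))\exp\int_0^t\ell[\sigma]$ is a positive solution of (2.4) on $\mathbb R$.*

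The proof is in Appendix A. By Lemma 2.2, for any extension of the control to a strategy and $T\ge T_0$,

$$
P_u(T)\asymp\exp\Big(rT+\int_0^T\ell[\sigma]\Big),\qquad\ell=\frac\varepsilon{\bar a}L,\qquad L[\sigma]=\langle\sigma,p*\Pi_1\sigma\rangle+\langle\sigma,G[\sigma]\rangle.\tag{5.1}
$$

**Remark 5.2.** In any habitat, let $c_\Omega=\max_{\sigma,\sigma'\in\Sigma}(-\langle\sigma,\Pi_1\sigma'\rangle)$. Then $L\ge-c_\Omega-C\eta$. Switching between the members of a maximizing pair every $a_b$ units of time gives $L$ the mean $-c_\Omega+o(1)$. Hence $\Lambda=r-(c_\Omega+o(1))\varepsilon/\bar a$ as $d\to\infty$.

### 5.2. Preliminaries

For the rest of Section 5, $\Omega$ is the disc and (H4) holds. Put

$$
z(\sigma)=\langle\sigma,\phi_1\rangle+i\langle\sigma,\phi_2\rangle,\qquad J(k)=\int p(a)\cos ka\,da,\qquad\xi_0=\pi/a_b.
$$

We have $z(I\sigma)=Iz(\sigma)$ for $I\in O(2)$. Writing $z(t)=z(\sigma(t))$, the first term of $L$ is $\operatorname{Re}(\bar z\,(p*z))$.

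**Lemma 5.3.** *As $d\to\infty$, $J(k)\to\cos a_bk$ in $C^2[0,2\xi_0]$. For $|k|\ge2\xi_0$ we have $J(k)\ge\min J+cd^{-2}$.*

*Proof.* The first claim holds because $p$ concentrates at $a_b$. Let $\mathbf a$ be a random variable with density $p$, mean $a_d\ge a_b$ and variance $V$. By (H4) and dominated convergence, the density of $d\lambda_1(\mathbf a-a_b)$ converges in $L^1((1+x^3)dx)$ to the Gamma density proportional to $x^me^{-x}$. In particular $V\asymp d^{-2}$.

Apply Taylor's formula to its characteristic function near $0$, and use uniform convergence away from $0$. This gives

$$
|\mathbb Ee^{ik\mathbf a}|\le1-\min(Vk^2/4,c).
$$

Thus $J(k)\ge-1+V\xi_0^2$ for $|k|\ge2\xi_0$. On the other hand,

$$
J(\pi/a_d)=-\mathbb E\cos\big(\pi(\mathbf a-a_d)/a_d\big)\le-1+V\xi_0^2/2.\qquad∎
$$

**Lemma 5.4.** *If $\|\Phi-\phi_1\|_{C^1}$ is small enough, then $\langle\Phi,\cdot\rangle$ has a unique maximizer $\sigma_\Phi$ on $\Sigma$. The corresponding control is the indicator of a sublevel set of $\Phi$, and*

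$$
\langle\Phi,\sigma_\Phi-\sigma\rangle\ge c\|\sigma-\sigma_\Phi\|_1^2\qquad(\sigma\in\Sigma).
$$

*Proof.* The derivative $\partial_{x_1}\phi_1=\phi'\cos^2\vartheta+(\phi/|x|)\sin^2\vartheta$ is positive on $\overline\Omega$ except at $\pm1$, where $\phi_1$ is extremal. The $\alpha$-quantile $c_\Phi$ of $\Phi$ stays away from these extreme values. Hence $\partial_{x_1}\Phi\ge c$ wherever $\Phi$ is close to $c_\Phi$. Integrating along horizontal chords gives $|\{|\Phi-c_\Phi|\le\delta\}|\le C\delta$ for all $\delta>0$.

Let $\sigma_\Phi$ correspond to the set $\{\Phi<c_\Phi\}$. Then

$$
\langle\Phi,\sigma_\Phi-\sigma\rangle=\langle|\Phi-c_\Phi|,|\sigma_\Phi-\sigma|\rangle\ge\delta\big(\|\sigma_\Phi-\sigma\|_1-C\delta\big).
$$

It remains to optimize in $\delta$. ∎

### 5.3. The best rotating strategy

For $\sigma_0\in\Sigma$ and $k\in\mathbb R$, the function $L[t\mapsto R_{kt}\sigma_0]$ is constant by symmetry. Its value is

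$$
\mathsf L(\sigma_0,k)=J(k)|z(\sigma_0)|^2+O(\eta).
$$

Let $L_*$ be its infimum, and let $z_{\max}=\max_\Sigma|z|>0$. By Lemma 5.3 we may restrict to $|k|\le2\xi_0$. The set $\Sigma$ is compact in $E'$, and $\mathsf L$ is continuous by (ii). So $L_*$ is attained at some $(\sigma_*,\xi)$. After an isometry, $\xi\ge0$ and $z_*:=z(\sigma_*)\ge0$. From $J(\xi)z_*^2\le z_{\max}^2\min J+C\eta$ we deduce

$$
z_*\to z_{\max},\qquad\xi\to\xi_0,\qquad J(\xi)\le\min J+C\eta.\tag{5.2}
$$

Write $\sigma^I(t)=IR_{\xi t}\sigma_*$ for $I\in O(2)$. This family is invariant under isometries and time translations.

We expand the second term of $L$ around $\sigma^{\rm id}$. For a function $v$ of time, let $\tilde v(\tau)=R_{\xi\tau}v(-\tau)$ be its past in the rotating frame. By (ii), the linear form $v\mapsto\langle\sigma_*,(G'[\sigma^{\rm id}]v)(0)\rangle$ is bounded by $C\eta|v|_{1,0}$. It can therefore be written as

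$$
\int_0^\infty\langle\Gamma(\tau),\tilde v(\tau)\rangle\,d\tau,\qquad\|\Gamma(\tau)\|_E\le C\eta e^{-\gamma\tau}.
$$

Let $G_*=G[\sigma^{\rm id}](0)$. For every strategy, (ii), (iii) and Taylor's formula give

$$
\begin{aligned}
\langle\sigma,G[\sigma]\rangle(0)={}&\langle\sigma(0),G_*\rangle+\int_0^\infty\langle\Gamma(\tau),\tilde\sigma(\tau)-\sigma_*\rangle\,d\tau\\
&+O(\eta)\Big(\|\sigma(0)-\sigma_*\|_{E'}^2+\int_0^\infty e^{-\gamma\tau}\|\tilde\sigma(\tau)-\sigma_*\|_{E'}^2\,d\tau\Big).
\end{aligned}\tag{5.3}
$$

Put $\Xi(\tau)=\langle\partial_\vartheta\Gamma(\tau),\sigma_*\rangle$. Suppose that $\tilde\sigma(\tau)=R_\theta(\sigma_*+v)$ with $\sigma_*+v\in\Sigma$. Moving the rotation onto the test function and using $E\subset C^2$, we find

$$
\begin{aligned}
\|\tilde\sigma(\tau)-\sigma_*\|_{E'}&\le C(|\theta|+\|v\|_1),\\
\langle\Gamma(\tau),\tilde\sigma(\tau)-\sigma_*\rangle&=\langle\Gamma(\tau),v\rangle+\Xi(\tau)\sin\theta+O(\eta e^{-\gamma\tau})(\theta^2+\|v\|_1^2).
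\end{aligned}\tag{5.4}
$$

Define

$$
\Psi=G_*+\int_0^\infty\Gamma(\tau)\,d\tau,\qquad\Phi=\phi_1+\frac{\Psi}{2J(\xi)z_*},
$$

so that $\|\Phi-\phi_1\|_E\le C\eta$.

By (5.3), the derivative of $\mathsf L(\cdot,\xi)$ at $\sigma_*$ in a direction $v\in\Sigma-\sigma_*$ is $2J(\xi)z_*\langle\Phi,v\rangle$. It is nonnegative, and $J(\xi)<0$, so $\sigma_*$ maximizes $\langle\Phi,\cdot\rangle$. Changing the speed to $k$ corresponds to $v=0$ and $\theta=(\xi-k)\tau$ in (5.4). The two optimality conditions are therefore

$$
\sigma_*=\sigma_\Phi,\qquad z_*^2J'(\xi)=\int_0^\infty\tau\,\Xi(\tau)\,d\tau=O(\eta).\tag{5.5}
$$

Let $\omega_*$ be the shape corresponding to $\sigma_*$. Assertion 3 of Theorem 3.3 follows from (5.2), (5.5) and Lemma 5.4.

### 5.4. A global coercivity inequality

We measure the distance to the rotating strategies near time $t$ by

$$
[\![v]\!]_t^2=\int_{\mathbb R}e^{-\gamma|\tau|/2}\|v(t+\tau)\|_{E'}^2\,d\tau,\qquad\mathcal D_\sigma(t)=\min_{I\in O(2)}[\![\sigma-\sigma^I]\!]_t^2.
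$$

**Proposition 5.5.** *Let $T>0$ and $I\in O(2)$. Every strategy with $\sigma(t+T)=I\sigma(t)$ satisfies*

$$
\int_0^T(L[\sigma]-L_*)\,dt\ge cd^{-2}\int_0^T\mathcal D_\sigma\,dt.
$$

*Proof.* Both integrands are $T$-periodic. If $I$ is a reflection, then $\sigma$ is $2T$-periodic. We may therefore assume that $I=R_{\psi_0}$. Then $z(t)=\sum_k\hat z_ke^{ikt}$, where $k$ ranges over $(\psi_0+2\pi\mathbb Z)/T$.

**Step 1: a moving frame.** Write $z(t)=|z(t)|\mathsf e(t)$, where $\mathsf e=e^{i\psi}$ is measurable and $\mathsf e(t+T)=e^{i\psi_0}\mathsf e(t)$. Put

$$
\tau_0=\frac{\pi}{2\xi},\qquad U(t)=\mathsf e(t)\overline{\mathsf e(t-\tau_0)}.
$$

Let $\chi(t)=1$ if $\operatorname{Im}U(t)\ge0$, and $\chi(t)=-1$ otherwise. This is the local direction of rotation.

Let $I_t$ be the rotation $R_{-\psi(t)}$, followed by the reflection $x\mapsto\bar x$ when $\chi(t)=-1$. Set $v(t)=I_t\sigma(t)-\sigma_*$. Since $z(I_t\sigma(t))=|z(t)|$,

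$$
Y(t):=|z(t)|-z_*=\langle\phi_1,v(t)\rangle.
$$

Define $\theta(t,\tau)\in(-\pi,\pi]$ and $\iota(t,\tau)\in\{0,1\}$ by

$$
\theta(t,\tau)\equiv\xi\tau+\chi(t)\big(\psi(t-\tau)-\psi(t)\big)\pmod{2\pi},\qquad\iota(t,\tau)=\mathbf 1_{\chi(t-\tau)\ne\chi(t)}.
$$

The functions $U,\chi,v,\theta,\iota$ are $T$-periodic in $t$, and

$$
R_{\xi\tau}I_t\sigma(t-\tau)=R_{\theta(t,\tau)}\big(\sigma_*+v(t-\tau)\big)\quad\text{whenever }\iota(t,\tau)=0.\tag{5.6}
$$

Introduce the defect

$$
\mathcal E=\int_0^T\|v\|_1^2\,dt+T\sum_k\min\big(1,\big||k|-\xi\big|\big)^2|\hat z_k|^2.
$$

We claim that for all real $\tau$,

$$
\int_0^T\big(\theta(t,\tau)^2+\iota(t,\tau)\big)\,dt\le C(1+|\tau|)^2\mathcal E.\tag{5.7}
$$

Write $F_1\approx F_2$ when $\int_0^T|F_1-F_2|^2dt$ is bounded by the right side of (5.7). The multiplier $e^{-ik\tau}-\cos\xi\tau-e^{-ik\tau_0}\sin\xi\tau$ vanishes at $k=\pm\xi$. It is bounded by $3$, and its Lipschitz constant in $k$ is at most $|\tau|+\tau_0$. Since $z\approx z_*\mathsf e$, Parseval's identity gives

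$$
\mathsf e(t-\tau)\approx\cos(\xi\tau)\,\mathsf e(t)+\sin(\xi\tau)\,\mathsf e(t-\tau_0).
$$

Take $\tau=\tau_0/2$ and compare squared moduli. This gives $\int_0^T(\operatorname{Re}U)^2\le C\mathcal E$. Because $|U-i\chi|\le\sqrt2\,|\operatorname{Re}U|$, we obtain $\mathsf e(t-\tau_0)\approx-i\chi(t)\mathsf e(t)$. Therefore

$$
\mathsf e(t-\tau)\approx e^{-i\chi(t)\xi\tau}\mathsf e(t),
$$

which is the bound on $\theta$. The bound on $\iota$ follows from

$$
-i\chi(t-\tau)\mathsf e(t-\tau)\approx\mathsf e(t-\tau-\tau_0)\approx-i\chi(t)e^{-i\chi(t)\xi\tau}\mathsf e(t)\approx-i\chi(t)\mathsf e(t-\tau).
$$

This proves (5.7).

At time $t$, compare $\sigma$ with the rotating strategy $t'\mapsto I_t^{-1}R_{\xi(t'-t)}\sigma_*$. By (5.4), (5.6) and (5.7),

$$
\int_0^T\mathcal D_\sigma\,dt\le C\mathcal E.\tag{5.8}
$$

**Step 2: the term that is linear in the phase.** Let $\mathsf A(\tau)=\int_0^T\sin\theta(t,\tau)\,dt$. This quantity is of first order and is not bounded by $C\mathcal E$. We show that it is almost linear in $\tau$.

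When $\iota(t,\tau)=0$, we have $\theta(t,\tau+\tau')\equiv\theta(t,\tau)+\theta(t-\tau,\tau')$. Also $|\sin(x+x')-\sin x-\sin x'|\le x^2+x'^2$. By (5.7), for $\tau,\tau'\ge0$,

$$
|\mathsf A(\tau+\tau')-\mathsf A(\tau)-\mathsf A(\tau')|\le C(1+\tau+\tau')^2\mathcal E.
$$

The same holds for $\mathsf A_0(\tau)=\mathsf A(\tau)-\tau\mathsf A(\tau_0)/\tau_0$, which vanishes at $\tau_0$. Let $M=\sup_{[0,\tau_0]}|\mathsf A_0|$, which is finite. For $\tau\le\tau_0$, subtracting $\tau_0$ from $2\tau$ if necessary, we get

$$
2|\mathsf A_0(\tau)|\le|\mathsf A_0(2\tau)|+C\mathcal E\le M+C\mathcal E.
$$

Hence $M\le C\mathcal E$. Subtracting $\tau_0$ repeatedly then gives $|\mathsf A_0(\tau)|\le C(1+\tau)^3\mathcal E$ for all $\tau\ge0$.

Next, $\sin\theta(t,\tau_0)=\operatorname{Re}U(t)$. Both $\operatorname{Re}U$ and $|z(t)||z(t-\tau_0)|-z_*^2$ have squared $L^2(0,T)$ norm at most $C\mathcal E$. Thus

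$$
z_*^2\mathsf A(\tau_0)=\int_0^T\operatorname{Re}\big(z(t)\overline{z(t-\tau_0)}\big)dt+O(\mathcal E)=T\sum_k\cos(k\tau_0)|\hat z_k|^2+O(\mathcal E).
$$

Together with the second condition in (5.5), this yields

$$
\int_0^\infty\Xi(\tau)\mathsf A(\tau)\,d\tau=\frac{J'(\xi)}{\tau_0}\,T\sum_k\cos(k\tau_0)|\hat z_k|^2+O(\eta\mathcal E).\tag{5.9}
$$

**Step 3: expansion of the cost.** Apply (5.3) to the strategy $I_t\sigma(t+\cdot)$. Where $\iota=0$, use (5.6) and (5.4). Where $\iota=1$, the same formula holds with an error $O(\eta e^{-\gamma\tau})$. Integrating in $t$ and using (5.7), we obtain

$$
\int_0^T\langle\sigma,G[\sigma]\rangle\,dt=T\langle\sigma_*,G_*\rangle+\int_0^T\langle\Psi,v\rangle\,dt+\int_0^\infty\Xi\,\mathsf A\,d\tau+O(\eta\mathcal E).
$$

The first term of $L$ has integral $T\sum_kJ(k)|\hat z_k|^2$, and $L_*=J(\xi)z_*^2+\langle\sigma_*,G_*\rangle$. Put

$$
\tilde J(k)=J(k)+\frac{J'(\xi)}{\tau_0}\cos k\tau_0,\qquad X(t)=-\langle\Phi,v(t)\rangle.
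$$

Using (5.9) and $|z|^2-z_*^2=2z_*Y+Y^2$, we arrive at

$$
\int_0^T(L-L_*)\,dt=T\sum_k\big(\tilde J(k)-J(\xi)\big)|\hat z_k|^2+|J(\xi)|\int_0^T(2z_*X-Y^2)\,dt+O(\eta\mathcal E).\tag{5.10}
$$

**Step 4: positivity.** The function $\tilde J$ is even. Since $\xi\tau_0=\pi/2$, it satisfies $\tilde J(\xi)=J(\xi)$ and $\tilde J'(\xi)=0$. It converges in $C^2[0,2\xi_0]$ to $\cos a_bk$, whose only minimum on that interval is the nondegenerate one at $\xi_0$. Hence $\tilde J(k)-J(\xi)\ge c(k-\xi)^2$ on $[0,2\xi_0]$. For $k\ge2\xi_0$, Lemma 5.3, (5.2) and (5.5) give $\tilde J(k)-J(\xi)\ge cd^{-2}-C\eta$.

By (5.5) and Lemma 5.4, $X\ge c\|v\|_1^2$. Moreover $|X+Y|\le C\eta\|v\|_1$ and $Y\ge-z_*$, so $X\le z_*+C\eta$. Consequently, for large $d$,

$$
Y^2\le\tfrac54X^2+C\eta^2\|v\|_1^2\le\tfrac32z_*X,
$$

and $2z_*X-Y^2\ge c\|v\|_1^2$.

The right side of (5.10) is therefore at least $(cd^{-2}-C\eta)\mathcal E$. Since $\eta$ is exponentially small in $d$, (5.8) completes the proof. ∎

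### 5.5. Proof of Theorem 3.3

Extend any control on $[0,T]$ periodically. Proposition 5.5 and (5.1) show that $\Lambda=r+\ell_*$, where $\ell_*=\varepsilon L_*/\bar a$. They also show that a periodic strategy has growth rate $\Lambda$ only if it is some $\sigma^I$. This is assertion 2.

It remains to prove assertion 1. We fix a large $d$; constants may now depend on $d$ and $y_0$. Let $\sigma$ be a minimizer and write $\mathcal D=\mathcal D_\sigma$. The left side of (3.1) is bounded, so we may assume that $T$ is large.

**Step 1: joining two strategies.** By (ii), if two strategies agree on $[t-\tau,t]$, their values of $\ell$ and $\zeta$ at time $t$ differ by $O(e^{-\gamma\tau})$. We call this *fading memory*.

Let $\sigma'|_s\sigma''$ denote the strategy equal to $\sigma'$ before time $s$ and to $\sigma''$ afterwards. We claim that any two strategies $\sigma',\varrho$ satisfy

$$
\int_s^\infty\Big|\ell[\sigma']-\ell[\varrho|_s\sigma']-\ell[\sigma'|_s\varrho]+\ell[\varrho]\Big|\,dt\le C[\![\sigma'-\varrho]\!]_s^2.\tag{5.11}
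$$

The integrand is a mixed second difference in the directions $v_1=(\sigma'-\varrho)\mathbf 1_{t<s}$ and $v_2=(\sigma'-\varrho)\mathbf 1_{t>s}$. By (ii) and (iii), it is at most

$$
C|v_1|_{2,t}\big(\|v_2(t)\|_{E'}+|v_2|_{2,t}\big).
$$

Since $|v_1|_{2,t}\le e^{-\gamma(t-s)/2}[\![v_1]\!]_s$, the Cauchy–Schwarz inequality gives (5.11).

**Step 2: removing a segment.** Let $T_0\le t_1\le T/3$ and $t_2=T-t_1$. Choose rotating strategies $\varrho_1,\varrho_2$ that attain $\mathcal D(t_1),\mathcal D(t_2)$. Choose $I',I''\in O(2)$ such that

$$
I'\varrho_2=\varrho_1,\qquad\varrho_2(\cdot+t_2-t_1)=I''\varrho_1.
$$

We build two strategies.

- The competitor $\sigma^a$ equals $\sigma$ before $t_1$, $\varrho_1$ on $[t_1,t_2]$, and $I'\sigma$ after $t_2$.
- The loop $\sigma^b$ equals $\sigma$ on $[t_1,t_2)$ and satisfies $\sigma^b(t+t_2-t_1)=I''\sigma^b(t)$.

Put $\gamma_1=\min(\gamma_0,\gamma/2)$ and $\mathsf r=\mathcal D(t_1)+\mathcal D(t_2)+e^{-\gamma_1t_1}$. Since $t_2-t_1\ge t_1$, the construction gives

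$$
[\![\sigma^b-\varrho_i]\!]_{t_i}^2\le C\mathsf r\qquad(i=1,2).\tag{5.12}
$$

Set

$$
B_i=\int_{t_i}^\infty\big(\ell[\sigma|_{t_i}\varrho_i]-\ell_*\big)dt,\qquad B_0=\int_{t_1}^{t_2}\big(\ell[\varrho_1|_{t_1}\sigma]-\ell_*\big)dt.
$$

By (5.11), (5.12), symmetry and fading memory, the following hold up to errors $O(\mathsf r)$:

$$
\int_{t_1}^{t_2}(\ell[\sigma]-\ell_*)=B_0+B_1,\qquad\int_{t_1}^{t_2}(\ell[\sigma^a]-\ell_*)=B_1,
$$

$$
\int_{t_2}^T(\ell[\sigma]-\ell[\sigma^a])=B_2,\qquad\int_{t_1}^{t_2}(\ell[\sigma^b]-\ell_*)=B_0+B_2.
$$

For the third identity, note that $I'^{-1}\sigma^a$ agrees with $\varrho_2|_{t_2}\sigma$ after $t_1$. For the fourth, note that $I''(\sigma^b|_{t_1}\varrho_1)$, delayed by $t_2-t_1$, agrees with $\sigma|_{t_2}\varrho_2$ after $t_1$. Combining the four identities gives

$$
\int_0^T(\ell[\sigma]-\ell[\sigma^a])\,dt=\int_{t_1}^{t_2}(\ell[\sigma^b]-\ell_*)\,dt+O(\mathsf r).\tag{5.13}
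$$

We now compare the true costs. By Lemma 2.1, the solution issued from $y_0$ equals $c_0w_\sigma\exp(O(e^{-\gamma_0t_1}))$ on $Q_{t_1}$, for some $c_0>0$. On $Q_{t_1}$ we also have $w_\sigma=w_{\sigma^a}$. By comparison, the relation persists for each of the two controls, with the same $c_0$.

Inserting $w_\sigma$ in the integral in (2.3) gives $\exp(\int_0^T\ell[\sigma])$ times

$$
\int_0^Aq^0(a)\,\langle1+\sigma,1+\zeta[\sigma]\rangle(T-a)\,e^{-\int_{T-a}^T\ell[\sigma]}\,da.
$$

This factor is comparable to $1$ and invariant under isometries. By fading memory, its values for $\sigma$ and $\sigma^a$ differ by $O(e^{-\gamma t_1})$. The optimality of $\sigma$ therefore implies that the left side of (5.13) is at most $C\mathsf r$. Proposition 5.5, applied to the loop, yields $\int_{t_1}^{t_2}\mathcal D_{\sigma^b}\le C\mathsf r$.

Finally, $\mathcal D(t)\le2\mathcal D_{\sigma^b}(t)+2[\![\sigma-\sigma^b]\!]_t^2$. Since $\sigma=\sigma^b$ on $[t_1,t_2)$, the integral of the last term over this interval is at most $C\sum_i[\![\sigma-\sigma^b]\!]_{t_i}^2$. By (5.12), this is at most $C\mathsf r$. We have proved

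$$
\int_{t_1}^{T-t_1}\mathcal D\,dt\le C\big(\mathcal D(t_1)+\mathcal D(T-t_1)+e^{-\gamma_1t_1}\big).\tag{5.14}
$$

**Step 3: decay and choice of one isometry.** The function $\mathcal D$ is bounded and satisfies $\mathcal D(t')\le e^{\gamma|t-t'|/2}\mathcal D(t)$. Let $F(t)=\int_t^{T-t}\mathcal D$. By (5.14), $F(T_0)\le C$ and

$$
F\le-CF'+Ce^{-\gamma_1t}\quad\text{on }[T_0,T/3].
$$

Gronwall's lemma and the monotonicity of $F$ give $F(t)\le Ce^{-2\nu t}$ on $[0,T/2]$, for some $\nu\in(0,\gamma_1]$. Writing $\delta_T(t)=e^{-\nu t}+e^{-\nu(T-t)}$, we deduce $\mathcal D\le C\delta_T^2$ on $[0,T]$.

Uniformly in $t$, we have $[\![\sigma^I-\sigma^{I'}]\!]_t\asymp|I-I'|$ for all $I,I'\in O(2)$. The lower bound follows from $z(\sigma^I(t))=z_*Ie^{i\xi t}$. So the isometries that attain $\mathcal D(t)$ and $\mathcal D(t')$ differ by at most $C\delta_T(t)$ when $|t-t'|\le1$. Let $I$ attain $\mathcal D(T/2)$. Summing these differences from $t$ to $T/2$ gives

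$$
[\![\sigma-\sigma^I]\!]_t\le C\delta_T(t),\qquad0\le t\le T.\tag{5.15}
$$

**Step 4: the pointwise estimate.** By (2.7), $q(T-\cdot)$ solves (2.2) with the strategy $\sigma(T-\cdot)$ and the source $q^0$. We apply Lemma 2.1, (ii) and (5.15) to both $w$ and $q(T-\cdot)$. For $T_0\le t\le T-T_0$, this gives positive numbers $c_1(t),c_2(t)$ such that, uniformly on $\Omega$,

$$
w(t)=c_1(t)\big(IR_{\xi t}(1+\zeta^+)+O(\delta_T(t))\big),\qquad q(t)=c_2(t)\big(IR_{\xi t}(1+\zeta^-)+O(\delta_T(t))\big),
$$

where $\zeta^\pm=\zeta[t\mapsto R_{\pm\xi t}\sigma_*](0)$. By (i), (ii) and $\varepsilon_1^2\le\varepsilon\eta$,

$$
(1+\zeta^+)(1+\zeta^-)=\text{const}+2\varepsilon J(\xi)z_*\Phi',\qquad\|\Phi'-\phi_1\|_E\le C\eta.
$$

The last constant is independent of $d$, so we may assume that Lemma 5.4 applies to $\Phi'$.

By Lemma 2.4 and $J(\xi)<0$, the function $\sigma^\circ(t)=(IR_{\xi t})^{-1}\sigma(t)$ maximizes $\langle\Phi'+O(\delta_T(t)),\cdot\rangle$ over $\Sigma$. Hence, for almost every such $t$,

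$$
c\|\sigma^\circ(t)-\sigma_{\Phi'}\|_1^2\le\langle\Phi',\sigma_{\Phi'}-\sigma^\circ(t)\rangle\le C\delta_T(t)\|\sigma^\circ(t)-\sigma_{\Phi'}\|_1.
$$

Compare this with (5.15) near $t=T/2$ and let $T\to\infty$. Neither $\sigma_{\Phi'}$ nor $\sigma_*$ depends on $T$, so they are equal. This proves the control estimate in (3.1).

Let $Y_*$ be the multiple of $\varpi(a)e^{-ra}S_a\big((1+\sigma^{\rm id})w_{\sigma^{\rm id}}\big)(-a)$ that has mass one. For $t\ge T_0$, Lemma 2.1, (ii) and the control estimate give a number $c_3(t)>0$ such that, for almost every $a\in(0,A)$,

$$
(gw)(t-a)=c_3(t)\Big(IR_{\xi t}\big((1+\sigma^{\rm id})w_{\sigma^{\rm id}}\big)(-a)+O(\delta_T(t))\Big)\quad\text{in }L^1(\Omega).
$$

Inserting this in (2.1) and normalizing gives the state estimate. For $t<T_0$, it suffices to enlarge $C$. ∎

## 6. Measure turnpike for the maximization problem

*Proof of Theorem 3.5.* By weak compactness, $\mathcal U_+$ is nonempty, and $s_+>0$ by Lemma 2.3. Write $K_+=K_{s_+}$ and $\rho=\rho_{s_+}$. Then $\rho\le1$ on $\Sigma$, with equality exactly at the static maximizers.

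**Step 1: static maximizers are shapes.** Suppose $\rho(\sigma)=1$. Let $\psi$ be a unit top eigenvector of $K_+^{1/2}gK_+^{1/2}$, and put $\varphi=K_+^{1/2}\psi$. Every $\sigma'\in\Sigma$ satisfies

$$
\langle1+\sigma',\varphi^2\rangle\le1=\langle g,\varphi^2\rangle.
$$

The function $\varphi=K_+(g\varphi)$ lies in the range of $S_{a_b}$, so it is real analytic in $\Omega$. It is not constant, since otherwise the injectivity of $K_+$ would force $\sigma=0$. Thus the level sets of $\varphi^2$ are null, and $\sigma$ is a shape by the bathtub principle.

**Step 2: a dissipation inequality.** Take any control and $t\ge T_0$. Put $f_+=fe^{-s_+a}$, $w_+=e^{-s_+t}w$ and $b=gw_+$. Define

$$
\mathcal W(t)=\int_0^Af_+(a)\langle b,S_ab\rangle(t-a)\,da,\qquad\mathcal V(t)=\int_0^Af_+(a)\int_{t-a}^t\langle b,S_ab\rangle(t')\,dt'\,da.
$$

Expand $w_+(t)=\int f_+(a)S_ab(t-a)\,da$ in Neumann eigenfunctions, and apply the Cauchy–Schwarz inequality in $a$ to each coefficient. This gives $\|K_+^{-1/2}w_+(t)\|_2^2\le\mathcal W(t)$. Since $K_+^{1/2}b=(K_+^{1/2}gK_+^{1/2})K_+^{-1/2}w_+$, we obtain

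$$
\mathcal V'=\langle b,K_+b\rangle-\mathcal W\le-\big(1-\rho(\sigma(t))^2\big)\mathcal W.
$$

By the kernel bounds and Lemma 2.1, $\mathcal V\asymp\mathcal W\asymp(e^{-(r+s_+)t}P_u(t))^2$. Therefore

$$
P_u(T)\le C\exp\Big((r+s_+)T-c\int_0^T\big(1-\rho(\sigma(t))\big)dt\Big).
$$

**Step 3: conclusion.** A control in $\mathcal U_+$ gives $P_u(T)\asymp e^{(r+s_+)T}$. This proves the estimate of the maximum. It also shows that every maximizer satisfies $\int_0^T(1-\rho(\sigma(t)))\,dt\le C$.

If $\rho(\sigma_j)\to1$, a subsequence of the corresponding $u_j$ converges weakly to an element of $\mathcal U_+$. The limit is an indicator and $0\le u_j\le1$, so the convergence holds in $L^1$. Hence $1-\rho$ has a positive lower bound on $\{\operatorname{dist}_{L^1}(u,\mathcal U_+)>\delta\}$, and the measure estimate follows. ∎

## 7. Open problems and comments

For the final-population cost, the answer to the question of [2] depends on the objective. A population is best preserved by essentially fixed regions, and is best suppressed by moving ones. We have identified the moving turnpike only in the disc with large diffusion. In that regime the gain $r-\Lambda$ is exponentially small in $d$, by Remark 5.2. The following questions remain open.

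- **Slow diffusion.** For $\kappa=1$, the gain becomes arbitrarily large as $d\to0$. Is the optimal regime still periodic?
- **Other habitats.** When $\lambda_1$ is simple, Remark 5.2 suggests an alternation between a sublevel set and a superlevel set of the eigenfunction, with period close to $2a_b$. An exact result would require an analysis of the short transitions between the two sets.
- **Richer models.** Space-dependent vital rates, density dependence, and a cost for moving the region are not covered here.

## Appendix A. Proof of Proposition 5.1

Constants are independent of $d$, and $\mathsf k_c(\tau)=e^{-c\tau}\mathbf 1_{\tau>0}$.

**Step 1: kernels.** Let $h=\sum_{j\ge1}f^{*j}$ be the renewal density. It equals $f$ on $[0,2a_b]$. For some $\gamma>0$ it satisfies the classical estimate

$$
|h(\tau)-1/\bar a|\le Ce^{-3\gamma\tau}.
$$

Indeed, the Laplace transform of $h-f$ is $\hat f^2/(1-\hat f)$. For small $\gamma$, its only pole in $\{\operatorname{Re}s\ge-3\gamma\}$ is $0$, with residue $1/\bar a$. It is integrable at infinity on vertical lines, so we may shift the inversion contour.

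Put $H_1(\tau)=h(\tau)S_\tau(1-\Pi_0)$ and

$$
H(\tau)=h(\tau)S_\tau-\Pi_0/\bar a=(h(\tau)-1/\bar a)\Pi_0+H_1(\tau).
$$

The operator $e^{\Delta/2}$ maps $L^2$ to $E$ and, by duality, $E'$ to $L^2$. Since $h=0$ on $[0,a_b)$ and $h=f$ on $[0,2a_b]$, the spectral theorem gives, for large $d$,

$$
\|H_1(\tau)\|_{E'\to E}\le C\varepsilon_1e^{-3\gamma\tau},\qquad\|H_1(\tau)-\varepsilon p(\tau)\Pi_1\|_{E'\to E}\le C\varepsilon\eta\,e^{-3\gamma\tau}.\tag{A.1}
$$

**Step 2: a fixed point.** We solve

$$
\zeta(t)=\int_0^\infty H(\tau)\big[\sigma(1+\zeta)\big](t-\tau)\,e^{-\int_{t-\tau}^t\ell}\,d\tau,\qquad\ell=\langle\sigma,\zeta\rangle/\bar a.\tag{A.2}
$$

Write $\zeta=\zeta_0+\zeta_1$, where $\zeta_0=\langle\zeta\rangle$. Since $\sigma$ has mean zero,

$$
\ell=\langle\sigma,\zeta_1\rangle/\bar a,\qquad\zeta_0(t)=\int_0^\infty(\bar ah(\tau)-1)\,\ell(t-\tau)\,e^{-\int_{t-\tau}^t\ell}\,d\tau.
$$

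So $\ell$ and $\zeta_0$ are explicit functions of $(\sigma,\zeta_1)$. What remains is an equation $\zeta_1=\mathcal F(\sigma,\zeta_1)$, where $\mathcal F$ is the integral in (A.2) with $H_1$ in place of $H$.

Restrict $\zeta_1$ to a closed ball of $C_b(\mathbb R;E)$ of fixed radius, so small that $|\ell|\le\gamma/2$. By (A.1), $\|\mathcal F\|_E\le C\varepsilon_1$. For two pairs $(\sigma,\zeta_1)$ and $(\sigma',\zeta_1')$, put

$$
D(t)=\|\sigma(t)-\sigma'(t)\|_{E'},\qquad D_1(t)=\|\zeta_1(t)-\zeta_1'(t)\|_E.
$$

The exponentials in (A.2) differ by at most $e^{\gamma\tau/2}\int_{t-\tau}^t|\ell-\ell'|$. Hence

$$
|\ell-\ell'|\le C\big(D_1+D\sup_t\|\zeta_1\|_E\big),\qquad|\zeta_0-\zeta_0'|\le C\,\mathsf k_{5\gamma/2}*|\ell-\ell'|,
$$

$$
\|\mathcal F(\sigma,\zeta_1)-\mathcal F(\sigma',\zeta_1')\|_E\le C\varepsilon_1\,\mathsf k_{2\gamma}*(D+D_1).
$$

For large $d$, $\mathcal F(\sigma,\cdot)$ is therefore a contraction of the ball. Its fixed point is holomorphic in $\sigma$, as a uniform limit of holomorphic iterates. By uniqueness, it vanishes at $\sigma=0$, is real for real $\sigma$, and respects the symmetries. It satisfies $\|\zeta\|_E+|\ell|\le C\varepsilon_1$.

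For two fixed points, iterating the last inequality gives $D_1\le C\varepsilon_1\mathsf k_{3\gamma/2}*D$. Consequently

$$
\|\zeta-\zeta'\|_E\le C\varepsilon_1\,\mathsf k_{3\gamma/2}*D,\qquad|\ell-\ell'|\le C\varepsilon_1\big(D+\mathsf k_{3\gamma/2}*D\big).\tag{A.3}
$$

**Step 3: the remainder.** Define $G$ by (i), so that

$$
\varepsilon G[\sigma](t)=\big((H_1-\varepsilon p\Pi_1)*\sigma\big)(t)+\int_0^\infty H_1(\tau)\Big[\sigma(t-\tau)\Big((1+\zeta(t-\tau))e^{-\int_{t-\tau}^t\ell}-1\Big)\Big]d\tau.
$$

The factor multiplying $\sigma(t-\tau)$ has $E$-norm at most $C\varepsilon_1(1+\tau)e^{\gamma\tau/2}$. When $\sigma$ is replaced by $\sigma'$, this factor changes by at most

$$
Ce^{\gamma\tau/2}\Big(\|(\zeta-\zeta')(t-\tau)\|_E+\int_{t-\tau}^t|\ell-\ell'|\Big).
$$

By (A.1) and (A.3), the two terms of $\varepsilon G$ change by at most $C\varepsilon\eta\,\mathsf k_\gamma*D$ and $C\varepsilon_1^2\,\mathsf k_\gamma*D$, respectively. This completes the proof of (ii).

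**Step 4: second derivatives.** By (ii), $\|(G'[\sigma]v_1)(t)\|_E\le C\eta|v_1|_{1,t}$ throughout $\mathcal B$. At a strategy, Cauchy's estimate gives

$$
\|G''[\sigma](v_1,v_2)(t)\|_E\le C\eta\,|v_1|_{1,t}\|v_2\|_{L^\infty(E')}.
$$

By symmetry, the same holds with $v_1$ and $v_2$ exchanged. Put $n_i(t)=\|v_i(t)\|_{E'}+\delta$, with $\delta>0$. Apply the three lines theorem on $0\le\operatorname{Re}s\le1$ to

$$
s\mapsto G''[\sigma]\big(n_1^{2s-1}v_1,\,n_2^{1-2s}v_2\big)(t).
$$

Evaluating at $s=1/2$ and letting $\delta\to0$ proves (iii).

**Step 5: the renewal equation.** Let $Z=\exp\int_0^t\ell$ and $w=Z(1+\zeta)$, which is positive for large $d$. Equation (A.2) says that

$$
w=Z+H*(\sigma w),\qquad Z'=\langle\sigma w\rangle/\bar a.
$$

Put $\bar f(\tau)=\int_\tau^\infty f$ for $\tau\ge0$. Since $f*h=h-f$,

$$
K*H=H-K+\bar f\,\Pi_0/\bar a,\qquad K*Z=Z-\bar f*Z'.
$$

All the convolutions converge because $|\ell|\le\gamma/2$. It follows that $K*w=w-K*(\sigma w)$, which is (2.4). This proves (iv). ∎

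## References

[1] L. Almeida, A. Léculier, N. Vauchelet, *Analysis of the "rolling carpet" strategy to eradicate an invasive species*, SIAM J. Math. Anal. 55 (2023).

[2] M. Bargo, Y. Simporé, *Birth control and turnpike property of Lotka–McKendrick models with diffusion*, arXiv:2409.11247.

[3] S. Bittanti, G. Fronza, G. Guardabassi, *Periodic control: a frequency domain approach*, IEEE Trans. Automat. Control 18 (1973).

[4] B. Bogosel, I. Mazari-Fouquer, G. Nadin, *Optimisation of space-time periodic eigenvalues*, arXiv:2501.02900.

[5] A. Bressan, M. T. Chiri, N. Salehi, *Optimal control of moving sets*, J. Differential Equations 361 (2023).

[6] V. Calvez, P. Gabriel, S. Gaubert, *Non-linear eigenvalue problems arising from growth maximization of positive linear dynamical systems*, Proc. 53rd IEEE Conference on Decision and Control (2014).

[7] J. Clairambault, S. Gaubert, T. Lepoutre, *Comparison of Perron and Floquet eigenvalues in age structured cell division cycle models*, Math. Model. Nat. Phenom. 4 (2009).

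[8] C. Esteve-Yagüe, B. Geshkovski, D. Pighin, E. Zuazua, *Turnpike in Lipschitz-nonlinear optimal control*, arXiv:2011.11091.

[9] V. Hutson, W. Shen, G. T. Vickers, *Estimates for the principal spectrum point for certain time-dependent parabolic operators*, Proc. Amer. Math. Soc. 129 (2001).

[10] O. Kavian, O. Traoré, *Approximate controllability by birth control for a nonlinear population dynamics model*, ESAIM Control Optim. Calc. Var. 17 (2011).

[11] G. Lance, E. Trélat, E. Zuazua, *Shape turnpike for linear parabolic PDE models*, Systems Control Lett. 142 (2020).

[12] D. H. Lyons, T. A. Kaplan, *Method for determining ground-state spin configurations*, Phys. Rev. 120 (1960).

[13] I. Mazari, D. Ruiz-Balet, *Quantitative stability for eigenvalues of Schrödinger operator, quantitative bathtub principle, and application to the turnpike property for a bilinear optimal control problem*, arXiv:2010.10798.

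[14] E. Trélat, X. Zeng, C. Zhang, *The exponential turnpike property for periodic linear quadratic optimal control problems in infinite dimension*, arXiv:2402.02841.

[15] E. Trélat, C. Zhang, E. Zuazua, *Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces*, SIAM J. Control Optim. 56 (2018).

[16] E. Trélat, E. Zuazua, *Turnpike in optimal control and beyond: a survey*, arXiv:2503.20342.
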